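# The Finite Block Length Limit of Low Probability of Detection Communication with Noiseless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low probability of detection (or covert) communication, a message must reach its receiver without an adversary noticing the transmission. For one-way codes, a small decoding error probability $\epsilon$ is very expensive in block length. This paper finds its price when the terminals share a secret code book and the receiver can reply over a noiseless link that the adversary does not observe. The adversary's noise is independent of the receiver's, and its variational distance is held at a fixed level. The channels are either Gaussian with no amplitude limit, or binary-input and discrete with standard support conditions.

The largest message length at block length $n$ is determined to within $\mathcal O(\log n)$ nats. This holds uniformly over feedback budgets of at least $\log n$ nats and over $\epsilon\le n^{-1/2}$, provided that $\log(1/\epsilon)\le\sqrt n\log n$ in the discrete case. In this range, $\max\{\log(1/\epsilon),\log n\}$ nats of feedback give $C\sqrt n+\mathcal O(\log n)$ nats, where $C$ is the covert capacity. For binary symmetric channels with unlimited feedback, the optimum at $\epsilon=e^{-\lambda n}$ is $(C+o(1))\sqrt{n(1-\lambda/E_{\rm B})}$ for $0<\lambda<E_{\rm B}$, where $E_{\rm B}$ is Berlekamp's zero-rate exponent.

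## I. Introduction

A sender who needs a *low probability of detection* (LPD) usually also needs the message to arrive correctly and soon. The *square-root law* (SRL) puts these aims in conflict. Only $\mathcal O(\sqrt n)$ units of energy can be hidden in $n$ channel uses, and this energy must pay for both the information and its protection against errors.

Bash *et al.* [2] proved the SRL for the additive white Gaussian noise (AWGN) channel, and Wang *et al.* [3] and Bloch [4] found its constant. Tahmasbi and Bloch [5] studied the second-order term, which is of order $n^{1/4}$. Zhang *et al.* [6] recently settled that term under variational distance, for binary inputs and fixed maximal error probability. Error exponents on the scale $\sqrt n$ were bounded in [7]. Letzepis [1] used Gallager's bound [8] to relate message size, block length, detection level $\epsilon_{\rm det}$ and decoding error probability $\epsilon_{\rm dec}$. With $L=\log(1/\epsilon_{\rm dec})$, his achievable rate peaks at a block length of order $L^2/\epsilon_{\rm det}^2$, and the peak is of order $\epsilon_{\rm det}^2/L$. All of these works concern one-way codes. This paper determines the optimal trade-off when the receiver can reply.

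The schemes below borrow several ideas. The acceptance test is Forney's [9], which Viterbi [10] analysed for orthogonal signals. For small feedback budgets, the leading term found here corresponds to their decision-feedback exponent. Mirghaderi *et al.* [11] return a compressed decision and correct rare errors with a loud retransmission. Polyanskiy *et al.* [12] showed that a stop signal removes channel dispersion. Pulse-position signalling was brought to the LPD problem by Bloch and Guha [13], and the detector used in the converse follows [5].

Section II states the model, which has a secret code book and a noiseless, unobserved return link. Section III shows that when the energy is concentrated near its budget, the LPD constraint limits its *mean*, with a precision of $\mathcal O(\log n)$. Section IV proves a converse for all feedback schemes by a packing argument. It then matches this converse to within $\mathcal O(\log n)$ nats, in the range given in the abstract. A term of order $n^{1/4}$ survives only where the energy and feedback constraints are simultaneously tight. Section V treats the two examples of [1], the binary symmetric channel (BSC) and the AWGN channel. For the BSC with unlimited feedback, reliability costs an additive $L/E_{\rm B}$ channel uses to first order, and a rate of order $1/\sqrt L$ becomes possible.

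## II. Preliminaries

As in [1], there is a transmitter (Tx), a receiver (Rx) and a detector (Dx). An input $x$ produces conditionally independent outputs $Y\sim P_x$ at the Rx and $W\sim Q_x$ at the Dx. The channels are memoryless, the innocent symbol is $0$, and logarithms are natural. Two types of channel are considered.

- **Type B.** The inputs are $\{0,1\}$ and the output alphabets are finite. The laws $P_0\ne P_1$ have the same support, and $Q_1\neq Q_0$ is dominated by $Q_0$.
- **Type G.** The inputs are real, $P_x=\mathcal N(x,1)$ and $Q_x=\mathcal N(x,r)$, where $r=\sigma_{\rm Dx}^2/\sigma_{\rm Rx}^2$.

The message $m$ is uniform on $\{1,\dots,M\}$. The Tx and Rx share a secret random variable $\mathcal C$, the code book, which is independent of $m$ and includes all randomisation they use. After use $i$, the Rx returns a symbol $F_i$ computed from $\mathcal C,Y_1,\dots,Y_i$. The input $X_i$ is a function of $\mathcal C,m,F_1,\dots,F_{i-1}$. For each $\mathcal C$, the transcript $F=(F_1,\dots,F_n)$ takes at most $K$ values, so the feedback budget is $\log K$ nats. Unlimited feedback is written $K=\infty$.

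The Dx knows the scheme but sees only $\mathbf W$. After exactly $n$ uses the Rx outputs $\hat m$. Let $M^*$ be the largest $M$ for which some scheme satisfies

$$\Pr\{\hat m\ne m\}\le\epsilon_{\rm dec}=e^{-L},\qquad d_{\rm TV}(p_{W^n},Q_0^{\otimes n})\le\epsilon_{\rm det}.\tag{1}$$

The channels and $\epsilon_{\rm det}\in(0,1)$ are fixed, and $n$ is large. Constants in $\mathcal O(\cdot)$ never depend on $n$, $K$ or $L$.

For the Rx, put

$$\ell=\log\frac{dP_1}{dP_0},\qquad \psi(\rho)=\log\mathbb E_{P_0}e^{\rho\ell},\qquad D=\psi'(1),\qquad V=\psi''(1),\qquad \bar D=D-\psi'(0).$$

Then $\psi''>0$, $\psi(0)=\psi(1)=0$ and $D=D(P_1\|P_0)$. The formula $dP_a=e^{a\ell-\psi(a)}dP_0$ defines $P_a$ for all real $a$ and agrees with the channel law. Define the *cost* of $\mathbf x$ as $\|\mathbf x\|^2$, and its *score* as

$$S(\mathbf x,\mathbf y)=\log\frac{dP_{\mathbf x}}{dP_{\mathbf 0}}(\mathbf y)=\sum_i\big[x_i\ell(y_i)-\psi(x_i)\big].\tag{2}$$

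For both types, substitution gives

$$\log\frac{dP_{\rho\mathbf x}}{dP_{\mathbf 0}}(\mathbf y)=\rho S(\mathbf x,\mathbf y)-\|\mathbf x\|^2\psi(\rho).\tag{3}$$

Let $\mathbf x(m,f)$ be the input produced by message $m$ and transcript $f$. Given $\mathcal C$ and $m$, the output $\mathbf Y$ has density $\exp S(\mathbf x(m,F(\mathbf y)),\mathbf y)$ with respect to $P_{\mathbf 0}$. Write $u=\|\mathbf X\|^2$ and $S=S(\mathbf X,\mathbf Y)$ for the actual cost and score.

For the Dx, put $t=Q_1/Q_0-1$ for type B and $t(W)=(W^2-r)/(2r^2)$ for type G. Let $\chi$ be the variance of $t$ under $Q_0$, which is $\chi^2(Q_1\|Q_0)$ or $1/(2r^2)$ respectively. In both cases $\mathbb E_{Q_x}t=\chi x^2$. With $\Phi$ the standard normal distribution function, define

$$\mu=2\Phi^{-1}\Big(\frac{1+\epsilon_{\rm det}}2\Big),\qquad \omega=\frac{\mu}{\sqrt\chi},\qquad w=\omega\sqrt n.\tag{4}$$

The number $w$ is the cost budget, and $C=\omega D$ is the covert capacity.

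It is convenient to index the noise by cost. Let $\Xi$ be a random walk with steps $\ell(Y)-D$, $Y\sim P_1$, for type B, and a standard Brownian motion for type G. Every scheme can be realised so that

$$S=Du+\Xi(u),\qquad u\text{ is a stopping time},\tag{5}$$

in a filtration for which $\Xi$ is a martingale. For type B, draw the output at the $j$th transmitted $1$ from the $j$th entry of an i.i.d. list. For type G, let $X_i(Y_i-X_i)$ be the next increment of $\Xi$ of duration $X_i^2$. In both cases $\mathcal C$, $m$ and the noise at zero inputs belong to the initial $\sigma$-field.

By the maximal inequality for sub-Gaussian martingales, there is a constant $c_0$ such that $\gamma=c_0n^{1/4}\sqrt{\log n}$ satisfies

$$\Pr\Big\{\sup_{v\le2w}|\Xi(v)|>\gamma\Big\}\le\frac1n.\tag{6}$$

Put $w_\pm=\lfloor w\pm3\gamma/D\rfloor$.

## III. Detection Error Probability

With feedback the cost is random. The first lemma limits its mean.

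**Lemma 1.** *Let an input of length $n'\in[n/2,n]$ have cost $u$. The probability below depends on the input only through $u$ and is non-decreasing in $u$. Uniformly in $z\in\mathbb R$ and $u\le2w$,*

$$\Pr\Big\{\sum_it(W_i)>z\sqrt{n'\chi}\Big\}=\Phi\big(u\sqrt{\chi/n'}-z\big)+\mathcal O(n^{-1/2}).\tag{7}$$

*Consequently, if a scheme satisfies (1) and a random variable $\theta\in[w_-,w_+]$ has $\Pr\{\theta>u\}=\mathcal O(n^{-1/2})$, then $\mathbb E\theta\le w+\mathcal O(\log n)$.*

*Proof.* For type B, $t$ is stochastically larger under $Q_1$ than under $Q_0$. For type G, the sum is an increasing affine function of a non-central chi-squared variable, and by rotation all inputs may be taken equal. This gives the first claim. The sum has mean $u\chi$ and variance $n'\chi+\mathcal O(u)$, and its independent terms have bounded third moments. The Berry–Esseen theorem gives (7).

Given $\mathbf X$, the Dx's outputs have law $Q_{\mathbf X}$, because the feedback does not involve the Dx's noise. Taking $z=\mu/2$ gives

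$$\epsilon_{\rm det}\ge\mathbb E\,\Phi\Big(\frac\mu2+\mu\frac{\theta-w}{w}\Big)-\Phi\Big(-\frac\mu2\Big)-\mathcal O(n^{-1/2}).$$

Since $\epsilon_{\rm det}=\Phi(\mu/2)-\Phi(-\mu/2)$, Taylor's theorem yields $\mathbb E\theta-w\le\mathcal O(1+\gamma^2/w)=\mathcal O(\log n)$. ∎

A scheme that stops at a random time tends to leave the end of the block unused. The next construction compensates by shortening the frames that are less likely to be sent.

**Definition 1 (Stopped sparse signalling).** A *pattern* on a frame of $q$ uses is a single $1$ at a uniformly random position (type B), or $q$ independent equiprobable values $\pm q^{-1/2}$ (type G). It has cost one. Let $\nu\in[w_-,w_+]$ be a random integer, and reserve $n_2=\mathcal O(\sqrt n\log n)$ uses at the end of the block. With $\pi_j=\Pr\{\nu\ge j\}$ and $g=w_+-w_-$, set

$$\tau=\frac{\mathbb E\nu}{n-n_2-w_+-g^2},\qquad q_j=\Big\lceil\frac{\pi_j}\tau\Big\rceil+g\,\mathbb 1\{j>w_-\},\quad1\le j\le w_+.\tag{8}$$

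Frame $j$ has length $q_j$. The Tx sends independent patterns, also independent of $\nu$, in frames $1,\dots,\nu$ and is then silent.

Since $\sum_j\pi_j=\mathbb E\nu$, the total length $n_1=\sum_jq_j$ satisfies $n-\mathcal O(\sqrt n\log n)\le n_1\le n-n_2$. Also $\sum_j1/q_j\le\tau w_-+1=\mathcal O(1)$.

**Lemma 2.** *Stopped sparse signalling satisfies*

$$d_{\rm TV}(p_{W^n},Q_0^{\otimes n})\le2\Phi\Big(\frac{\mu\,\mathbb E\nu}{2w}\Big)-1+\mathcal O\Big(\frac{\log n}{\sqrt n}\Big).\tag{9}$$

*Proof.* See Appendix A. ∎

For a fixed number of pulses in equal frames, an estimate of this form with error $\mathcal O(n^{-1/2})$ is proved in [6] by Fourier methods. Lemma 2 allows the number of pulses to be random.

## IV. LPD Converse and Achievability Bounds

The role of information density is played by

$$\mathcal I_T(S,u)=\max_{0\le\rho\le1}\big[\rho(S-T)-u\psi(\rho)\big],\tag{10}$$

which is non-decreasing in $S$ and in $u$.

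**Lemma 3.** *There is a constant $C_1$, depending only on the Rx's channel, such that the following holds. For every scheme with $K<\infty$ and error probability at most $\epsilon_{\rm dec}$, every $T\ge0$ and every $j\in\mathbb R$,*

$$\Pr\{u\le n,\ \mathcal I_T(S,u)\le j\}\le\epsilon_{\rm dec}(1+e^T)+C_1n^4\frac{Ke^j}M+\frac{C_1}n.\tag{11}$$

*Proof.* See Appendix B. ∎

Define

$$A=wD,\qquad B=\log K+\max_{0\le\rho\le1}\big[w(\rho D-\psi(\rho))-\rho L\big],\tag{12}$$

and let $s$ be the maximising $\rho$. Put $\sigma=\sqrt{wV}$ and let $Z$ be standard normal. If $s>0$ and $K<\infty$, let $k_0$ be the unique root of the increasing function

$$H(k)=\mathbb E\max\Big\{\frac{k-A-\sigma Z}{D},\ \frac{k-B-s\sigma Z}{sD-\psi(s)}\Big\}.\tag{13}$$

If $s=0$ or $K=\infty$, let $k_0=\min\{A,B\}$. By Jensen's inequality, $k_0\le\min\{A,B\}$ in every case.

**Theorem 1.** *Let the channel be of type B or G, and let $L\ge\frac12\log n$. For every $K\ge1$,*

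$$\log M^*\le k_0+\mathcal O(\log n).\tag{14}$$

*For type B, suppose in addition that $L\le\sqrt n\log n$. Then*

$$\log M^*=k_0+\mathcal O(\log n)\qquad\text{for all }K\ge n,\tag{15}$$

$$\log M^*=\min\{A,B\}+\mathcal O\big(n^{1/4}\sqrt{\log n}\big)\qquad\text{for all }K\ge2.\tag{16}$$

*Proof.* See Appendix C. ∎

In (13), $\sigma Z$ represents the noise accumulated by the true code word. The first entry is the cost, in excess of $w$, needed to identify the message. The second is the excess cost needed to certify it at error probability $e^{-L}$. Each transmission must pay the larger of the two, and the Dx limits the mean payment.

**Corollary 1.** *Under the conditions of (15):*

1. *If $\log K\ge L$, then $\log M^*=C\sqrt n+\mathcal O(\log n)$.*
2. *If $|A-B|\ge n^{1/4}\log n$, then $\log M^*=\min\{A,B\}+\mathcal O(\log n)$.*
3. *If $A=B$ and $s$ is bounded away from $0$ and $1$, then $\log M^*=A-\Theta(n^{1/4})$.*

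*Proof.* In case 1, comparing $\rho=s$ with $\rho=1$ in (12) and using strong concavity gives $B-A\ge c_1w(1-s)^2$ for a constant $c_1>0$. Cases 1 and 2 are therefore immediate if $s=0$ or $K=\infty$.

Otherwise put $c=-\psi(s)/s$, so that $D+c\le\bar D$ and $c=\mathcal O(1-s)$. The slope of $H$ lies between $1/\bar D$ and $1/(sD)$. At $k=\min\{A,B\}$ one entry in (13) has mean zero, so $H(k)=\mathbb E\,G^+$, where $G$ is the other entry minus that one. The variable $G$ is Gaussian with standard deviation $\sigma c/(D(D+c))$. Its mean is at most $-|A-B|/\bar D$, and is zero if $A=B$.

In case 1, with $x=\sqrt w(1-s)$, one has $G^+\le(\mathcal O(x)|Z|-c_1x^2/\bar D)^+=\mathcal O(Z^2)$, so $H(k)=\mathcal O(1)$. In case 2, $H(k)=o(1)$. In case 3, $H(k)=\Theta(n^{1/4})$. ∎

The next corollary is the counterpart, for optimal schemes with little feedback, of the optimal block length in [1, Corollary 3].

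**Corollary 2.** *Let the channel be of type B or G. Let $L\to\infty$ with $n=\lfloor xL^2\rfloor$ for fixed $x>0$, $K\ge2$ and $\log K=o(L)$. Then*

$$L\,\frac{\log M^*}{n}\to\frac1x\max_{0\le\rho\le1}\big[\omega\sqrt x\,(\rho D-\psi(\rho))-\rho\big].\tag{17}$$

*The limit is positive exactly when $x>(\omega\bar D)^{-2}$. Its maximum over $x$ is*

$$\omega^2\max_{0<\rho\le1}\frac{(\rho D-\psi(\rho))^2}{4\rho}.\tag{18}$$

*If $\rho^*$ attains (18), this maximum occurs at $\sqrt x=2\rho^*/(\omega(\rho^*D-\psi(\rho^*)))$, where $\log M^*\sim\rho^*L$.*

*Proof.* Since $\rho D-\psi(\rho)\le D$, (16) gives (17). The bracket in (17) is concave in $\rho$, vanishes at $0$, and has slope $\omega\sqrt x\bar D-1$ there. For fixed $\rho$, the right-hand side is a quadratic in $x^{-1/2}$, and maximising it gives the remaining claims. ∎

## V. LPD Communication Examples

### A. Binary Symmetric Channel

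Let the Rx and Dx have crossover probabilities $p$ and $p'$ in $(0,\frac12)$. Then

$$C=\mu\,\frac{\sqrt{p'(1-p')}}{1-2p'}\,(1-2p)\log\frac{1-p}p.$$

If $L\ge w\bar D$ then $s=0$, and (14) gives $\log M^*\le\log K+\mathcal O(\log n)$. An error probability that is exponentially small in $n$ therefore needs essentially as many feedback nats as message nats. With unlimited feedback the best exponent can be found, using the following classical result.

**Theorem 2 (Berlekamp [14]; see also [15], [16]).** *Let $P_e(M,n)$ be the least average error probability of $M$ messages in $n$ uses of a BSC with noiseless output feedback. If $M_n\ge3$ and $\log M_n=o(n)$, then $P_e(M_n,n)=e^{-nE_{\rm B}+o(n)}$, where*

$$E_{\rm B}=-\log\big(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\big).$$

**Theorem 3.** *Suppose both channels are BSCs as above, $K=\infty$ and $L/n\to\lambda\in(0,E_{\rm B})$. Then*

$$\frac{\log M^*}{\sqrt n}\to C\sqrt{1-\lambda/E_{\rm B}}.\tag{19}$$

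*Proof.* See Appendix D. ∎

Thus $R\sqrt n$ nats, with $0<R<C$, can be sent with error exponent $E_{\rm B}(1-R^2/C^2)$ per channel use, and with no larger exponent. For $n=\lfloor xL\rfloor$ with $x>1/E_{\rm B}$, (19) gives $\sqrt L\log M^*/n\to C\sqrt{x-1/E_{\rm B}}/x$. This curve peaks at $x=2/E_{\rm B}$, where the rate is asymptotic to $\frac C2\sqrt{E_{\rm B}/L}$. In [1], the peak rate is of order $1/L$ and needs a block length of order $L^2$.

### B. AWGN Channel

For type G one has $\psi(\rho)=\rho(\rho-1)/2$, $D=\frac12$, $V=1$ and $\omega=\sqrt2\,\mu r$. Theorem 1 therefore holds for every $\epsilon_{\rm dec}\le n^{-1/2}$ with

$$s=\Big(1-\frac Lw\Big)^+,\qquad A=\frac w2,\qquad B=\log K+\frac{\big((w-L)^+\big)^2}{2w}.\tag{20}$$

When $L\le\sqrt n\log n$, the scheme of Appendix C needs no amplitude larger than one.

In Corollary 2, $\rho^*=2/3$. With a single feedback bit, the limiting rate curve becomes positive at $n=L^2/\omega^2$. It peaks at $n=9L^2/\omega^2$, with $2\omega^2/(27L)$ nats per channel use. As $\epsilon_{\rm det}\to0$, the ratio of this peak to that of [1, Theorem 4] tends to $64\pi/27\approx7.4$. Of this, a factor $\pi/2$ comes from evaluating the variational distance exactly, and $128/27$ comes from feedback.

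## VI. Conclusion

For channels of types B and G, with a secret code book and an unobserved noiseless return link, this paper determined the optimal LPD message length to within $\mathcal O(\log n)$ nats in the range of (15). In that range, $\max\{L,\log n\}$ nats of feedback remove both the cost of reliability and the $n^{1/4}$ term. For the BSC with unlimited feedback, the error probability can decay exponentially in $n$, and the optimal exponent is a parabola in the throughput. Not settled here are the second-order term for $2\le K<n$, larger discrete input alphabets, and return links that are noisy or observed.

## Appendix A: Proof of Lemma 2

Put $\eta=\log n/\sqrt n$. Expectations of functions of $\mathbf W$ are taken under silence, and only the first $n_1$ outputs matter.

Split the frames into part 1, with $j\le w_-/2$, and part 2, the rest. Let part $i$ have length $N_i$ and contain $\nu_i$ transmitted frames, and let $\Lambda_i$ be the likelihood ratio of its outputs against silence. Since $\nu_1$ is constant, the overall likelihood ratio is $\Lambda=\Lambda_1\Lambda_2$. With $\varphi(\tau)=\log\mathbb E_{Q_0}e^{\tau t}$, define

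$$R_i=\exp\Big(\tau\sum_{\text{part }i}t(W)-N_i\varphi(\tau)\Big),\qquad R=R_1R_2,\qquad d_i=\Lambda_i-R_i.$$

**Step 1: $\mathbb Ed_i^2=\mathcal O(\eta)$.** Let $\alpha_i=\chi\tau\mathbb E\nu_i=\Theta(1)$. By (8), $\tau N_i=\mathbb E\nu_i+\mathcal O(\log n)$, so

$$\mathbb ER_i^2=\exp\big(N_i(\chi\tau^2+\mathcal O(\tau^3))\big)=e^{\alpha_i}+\mathcal O(\eta).$$

For both types, $\mathbb E_{Q_x}e^{\tau t-\varphi(\tau)}=e^{\zeta x^2}$ with $\zeta=\chi\tau+\mathcal O(\tau^2)$ independent of $x$. By Jensen's inequality,

$$\mathbb E\Lambda_iR_i=\mathbb Ee^{\zeta\nu_i}\ge e^{\alpha_i}-\mathcal O(\eta).$$

The likelihood ratio of one pattern has second moment $1+\chi/q_j$ (type B) or $\cosh^{q_j}(1/(rq_j))$ (type G). Both are at most $e^{\chi/q_j}$. With $\nu'$ an independent copy of $\nu$,

$$\mathbb E\Lambda_i^2\le\mathbb E\exp\Big(\chi\sum_{j\in\text{part }i,\ j\le\min(\nu,\nu')}\frac1{q_j}\Big).$$

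As $\pi_j/q_j\le\tau$, the exponent has mean $\chi\sum_{j\in\text{part }i}\pi_j^2/q_j\le\alpha_i$. Its only random portion $\Gamma$ comes from $j>w_-$. It satisfies $0\le\Gamma\le\chi$ and

$$\mathbb E\Gamma^2\le\chi^2\sum_{j,j'>w_-}\frac{\pi_{\max(j,j')}^2}{q_jq_{j'}}\le\chi^2\tau^2g^2=\mathcal O(\eta).$$

Hence $\mathbb Ee^\Gamma\le e^{\mathbb E\Gamma}+\mathcal O(\eta)$ and $\mathbb E\Lambda_i^2\le e^{\alpha_i}+\mathcal O(\eta)$. The three moment estimates prove the claim.

**Step 2: the main term.** Checking the signs of $\Lambda-1$ and $R-1$ gives

$$d_{\rm TV}=\mathbb E(\Lambda-1)^+\le\mathbb E\big[(\Lambda-1)\mathbb 1\{R>1\}\big]+\mathbb E\big(|\Lambda-R|-|R-1|\big)^+.$$

The event $R>1$ has the form in (7) for some $z$. The first term therefore equals $\mathbb E\Phi(\nu\sqrt{\chi/n_1}-z)-\Phi(-z)+\mathcal O(n^{-1/2})$. Replacing $\nu$ by its mean costs $\mathcal O(g^2/n)=\mathcal O(\eta)$, and replacing $n_1$ by $n$ also costs $\mathcal O(\eta)$. The inequality $\Phi(x-z)-\Phi(-z)\le2\Phi(x/2)-1$ gives the main term of (9).

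**Step 3: the remainder.** Since $\Lambda-R=d_1R_2+d_2R_1+d_1d_2$,

$$\big(|\Lambda-R|-|R-1|\big)^+\le|d_1d_2|+|d_1|R_2\mathbb 1\{|R_1-R_2^{-1}|\le2|d_1|\}+|d_2|R_1\mathbb 1\{|R_2-R_1^{-1}|\le2|d_2|\}.$$

The two parts are independent, so $\mathbb E|d_1d_2|=\mathcal O(\eta)$.

Under the law with density $R_2$, the variable $\log R_2$ is a sum of $\Theta(n)$ i.i.d. terms, and its mean and variance are $\Theta(1)$. By the Berry–Esseen theorem and the boundedness of the log-normal density, $R_2^{-1}$ lies in any interval of length $x$ with probability $\mathcal O(x+n^{-1/2})$. Conditioning on part 1, the second term has mean $\mathcal O(\mathbb Ed_1^2+n^{-1/2}\mathbb E|d_1|)=\mathcal O(\eta)$. The third term is symmetric. ∎

## Appendix B: Proof of Lemma 3

The proof weakens the transmitted signal as far as its decoding margin allows, and shows that the resulting regions barely overlap.

**Margin.** Consider outputs at which some other message has at least $e^{-T}$ times the likelihood of $\hat m$. The probability of decoding correctly at such an output is at most $e^T$ times the error probability. Hence, outside an event of probability $\epsilon_{\rm dec}(1+e^T)$,

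$$S(\mathbf x(m,F),\mathbf Y)-S(\mathbf x(m',F),\mathbf Y)>T\quad\text{for all }m'\ne m.\tag{21}$$

**Weakening.** Order the outputs by $\ell$, and let $G_a$ be the quantile function of $P_a$. It is non-decreasing in $a$, by the monotone likelihood ratio property. Realise the channel as $Y_i=G_{X_i}(U_i)$ with i.i.d. uniform $U_i$. For $\rho\in\{0,n^{-3},2n^{-3},\dots,1\}$, put

$$\tilde Y_i^\rho=G_{\rho X_i}(U_i),\qquad S^\rho=S(\mathbf X,\tilde{\mathbf Y}^\rho).$$

If $u\le n$, consecutive values of $S^\rho$ differ by at most a constant $C_0$, outside an event of probability $\mathcal O(1/n)$. For type G this follows from $S^\rho=S-(1-\rho)u$. For type B, each $G_\rho(U_i)$ changes in a given grid step with probability $\mathcal O(n^{-3})$. The probability that two coordinates ever change in the same step is thus $\mathcal O(n^3\cdot n^2\cdot n^{-6})$.

Suppose also that $\mathcal I_T(S,u)\le j$, and take the least grid point $\rho$ with $S-S^\rho\le T$. Either $\rho=0$ or $S^\rho\le S-T+C_0$. In both cases,

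$$S-S^\rho\le T,\qquad\rho S^\rho-u\psi(\rho)\le j+C_0.\tag{22}$$

**Packing.** Fix $\mathcal C$, a grid point $\rho$ and a transcript $f$, and write $\mathbf x_m=\mathbf x(m,f)$. Consider the vectors $\mathbf U$ for which (21) and (22) hold with $F$ replaced by $f$ and $\mathbf X$ by $\mathbf x_m$. Let $\mathcal A_m$ be the set of the corresponding points $G_{\rho\mathbf x_m}(\mathbf U)$. By (3),

$$\Pr\{F=f,\ (21),\ (22)\mid m,\mathcal C\}\le P_{\rho\mathbf x_m}(\mathcal A_m)\le e^{j+C_0}P_{\mathbf 0}(\mathcal A_m).\tag{23}$$

Suppose $\tilde{\mathbf y}\in\mathcal A_m\cap\mathcal A_{m'}$ with $m\ne m'$. Let $\mathbf y,\mathbf y'$ be corresponding unweakened outputs, and put $\mathbf d=\ell(\mathbf y)-\ell(\tilde{\mathbf y})$ and $\mathbf d'=\ell(\mathbf y')-\ell(\tilde{\mathbf y})$ coordinatewise. Adding the two instances of (21) gives

$$\langle\mathbf x_m-\mathbf x_{m'},\mathbf d-\mathbf d'\rangle>2T.$$

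By (22), $\langle\mathbf x_m,\mathbf d\rangle\le T$ and $\langle\mathbf x_{m'},\mathbf d'\rangle\le T$. Therefore

$$\langle\mathbf x_m,\mathbf d'\rangle+\langle\mathbf x_{m'},\mathbf d\rangle<0.$$

For type B this is impossible, since all four vectors are non-negative. For type G, $\mathbf d=(1-\rho)\mathbf x_m$ and $\mathbf d'=(1-\rho)\mathbf x_{m'}$, so $\langle\mathbf x_m,\mathbf x_{m'}\rangle<0$. At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products [17].

In both cases $\sum_mP_{\mathbf 0}(\mathcal A_m)\le n+1$. Averaging (23) over $m$ and $\mathcal C$, and summing over the $K$ transcripts and $n^3+1$ grid points, proves (11). ∎

## Appendix C: Proof of Theorem 1

Put $\Delta=\kappa\log n$, where $\kappa$ is a large constant. The $\mathcal O(\log n)$ terms in the estimates below do not depend on $\kappa$, once $n$ is large in terms of $\kappa$.

### 1) Preparation

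If $s>0$ and $K<\infty$, put $a=k_0-A$, $b=(k_0-B)/s$ and $c=-\psi(s)/s$. Otherwise put $a=c=0$ and $b=-\infty$. In all cases $D\le D+c\le\bar D$ and $k_0\le A+a$. Define

$$h(x)=\max\Big\{\frac{a-x}D,\frac{b-x}{D+c}\Big\},\qquad\beta(v)=A+\max\{a,\ b-c(v-w)\}.$$

For $y\ge0$, rearranging the two entries gives

$$\begin{aligned}Dv+x\ge\beta(v)+y&\ \Longrightarrow\ v-w\ge h(x)+y/\bar D,\\ Dv+x<\beta(v)-y&\ \Longrightarrow\ v-w<h(x)-y/\bar D.\end{aligned}\tag{24}$$

The function $h$ is convex and $1/D$-Lipschitz, and $\mathbb Eh(\sigma Z)=0$. Hence

$$|h(x)|\le(|x|+\sigma)/D\le2\gamma/D\quad\text{for }|x|\le\gamma.\tag{25}$$

Let $\theta\in[w_-,w_+]$ be a stopping time. As $h(\Xi)$ is a submartingale, $\mathbb Eh(\Xi(\theta))$ lies between $\mathbb Eh(\Xi(w_-))$ and $\mathbb Eh(\Xi(w_+))$. The Wasserstein-1 distance between $\Xi(v)$ and $\sqrt{vV}Z$ is bounded uniformly in $v$ [18], and $|\sqrt{w_\pm}-\sqrt w|=\mathcal O(\sqrt{\log n})$. Therefore

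$$\mathbb E\theta=w+\mathbb E\big[\theta-w-h(\Xi(\theta))\big]+\mathcal O(\log n).\tag{26}$$

The bracket has $L^2$ norm $\mathcal O(\gamma)$. By the Cauchy–Schwarz inequality, an event of probability $\mathcal O(n^{-1/2})$ contributes only $\mathcal O(\log n)$ to its mean.

### 2) Proof of (14)

Suppose a scheme satisfies (1) with $\log M\ge k_0+\Delta$. The decoding regions are disjoint, so $\Pr\{\hat m=m,\ e^S\le M/n\}\le1/n$. If $K<\infty$, also apply Lemma 3 with $T=L-\frac12\log n$ and $j=\log(M/K)-5\log n$.

It follows that, outside an event of probability $\mathcal O(n^{-1/2})$, one has $\sup_{v\le2w}|\Xi(v)|\le\gamma$ and, if $u\le n$,

$$S\ge k_0+\Delta-\log n,\qquad\mathcal I_L(S,u)\ge k_0+\Delta-\log K-6\log n.\tag{27}$$

The second inequality is void if $K=\infty$.

*Claim.* Let $v\in[w_-,w_+]$ and $|x|\le\gamma$. If the pair $(S,u)=(Dv+x,v)$ satisfies (27), then $v-w\ge h(x)+\Delta/(2\bar D)$.

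To prove it, write the function maximised in $\mathcal I_L(S,v)$ as $g_1+g_2$, where

$$g_1(\rho)=\rho(A-L)-w\psi(\rho),\qquad g_2(\rho)=\rho(S-A)-(v-w)\psi(\rho).$$

Strong concavity gives $g_1(\rho)\le g_1(s)-c_1w(\rho-s)^2$ on $[0,1]$, and $g_2$ is $\mathcal O(\gamma)$-Lipschitz. Since $\gamma^2/w=\mathcal O(\log n)$, for $K<\infty$,

$$\mathcal I_L(S,v)\le B-\log K+g_2(s)+\mathcal O(\log n).\tag{28}$$

There are three cases.

- If $s>0$ and $K<\infty$, then (27) and (28) give $s[S-A+c(v-w)-b]\ge\Delta/2$ for large $\kappa$. As $s\le1$, the bracket is at least $\Delta/2$. With the first inequality of (27), this gives $S\ge\beta(v)+\Delta/2$.
- If $b=-\infty$ and $k_0=A$, the first inequality of (27) alone gives $S\ge\beta(v)+\Delta/2$.
- If $s=0$ and $k_0=B<A$, then $g_2(s)=0$ and (28) contradicts (27). No such pair exists.

The claim now follows from (24).

On the good event, $u\ge w_-$. Otherwise, by monotonicity, the pair $(Dw_-+\gamma,w_-)$ would satisfy (27). The claim and (25) would then give $w_--w\ge-2\gamma/D$, which is false.

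Let $\theta=\min\{\max\{u,w_-\},w_+\}$. On the good event $\theta\le u$ and

$$\theta-w-h(\Xi(\theta))\ge\Delta/(2\bar D).$$

This follows from (5) and the claim if $u\le w_+$, and from (25) if $u>w_+$. By (26), $\mathbb E\theta\ge w+\Delta/(3\bar D)-\mathcal O(\log n)$. For large $\kappa$ this contradicts Lemma 1. ∎

### 3) Proof of (15)

Take $M=\lfloor n^{-5}e^{k_0-\Delta}\rfloor$. If $M\le1$ there is nothing to prove. Divide the messages as evenly as possible among $K'=\lfloor K/n\rfloor$ classes, with $K'=M$ if $K=\infty$. Each message has at most $M/K'$ classmates.

Give every message $w_+$ independent patterns, and let $S_m(v)$ be its score over the first $v$ frames. For the analysis, the scores are computed as though all frames were sent. This does not affect any decision up to the stopping time.

The true message has $S_m(v)=Dv+\Xi(v)$, and this process is independent of the patterns and has the same law for all frame lengths. Let $\nu$ be the first integer $v\in[w_-,w_+]$ with $S_m(v)\ge\beta(v)-\Delta$, or $w_+$ if there is none. Use the frame lengths (8) for this $\nu$. The scheme has three stages.

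1. The Tx sends frames until it is told to stop. The Rx stops it at the first $v\ge w_-$ at which some score reaches $\beta(v)-\Delta$, and at $w_+$ at the latest.
2. Let $m_1$ have the largest score. The Rx returns the class of $m_1$ if
$$\sum_{m'\text{ a classmate of }m_1}e^{S_{m'}(v)}\le\tfrac12\epsilon_{\rm dec}\,e^{S_{m_1}(v)},\tag{29}$$
and returns a rejection otherwise.
3. The last $n_2$ uses carry a code with $M+1$ words, one of them all-zero, whose maximal error probability is at most $\epsilon_{\rm dec}/2$. The Tx sends the zero word if it received its own class, and otherwise sends the word for $m$. The Rx outputs $m_1$ if it decodes the zero word, and the decoded message otherwise.

There are at most $(w_+-w_-+1)(K'+1)\le K$ transcripts.

For type G, the last code can be a single use with widely spaced levels. For type B, take a greedy binary code that contains zero and has minimum distance at least $n_2/4$. Such a code has exponentially many words. With $M+1$ of them, the Bhattacharyya bound on its error probability is $Me^{n_2\psi(1/2)/4}$. So $n_2=\mathcal O(\log M+L)=\mathcal O(\sqrt n\log n)$ suffices. The same code serves for type G when $L\le\sqrt n\log n$.

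**Error probability.** If the last code is decoded correctly, an error requires (29) to hold while $m$ is a classmate of $m_1$. Let $\mathcal E(v,m_1)$ be the event that the Rx stops at $v$ with candidate $m_1$ and (29) holds. For every $\mathcal C$, the probability of such an error is

$$\frac1M\sum_{v,m_1}\int_{\mathcal E(v,m_1)}\sum_{m\text{ a classmate of }m_1}e^{S_m(v)}\,dP_{\mathbf 0}\le\frac{\epsilon_{\rm dec}}{2M}\sum_{m_1}\sum_v\Pr\{\mathcal E(v,m_1)\mid m=m_1\}\le\frac{\epsilon_{\rm dec}}2.$$

The total error probability is thus at most $\epsilon_{\rm dec}$.

**The usual run.** Let $m'\ne m$ and $\rho\in[0,1]$. Frame $j$ contributes to $\mathbb Ee^{\rho S_{m'}(v)}$ the factor

$$e^{\psi(\rho)}\Big(1+\frac{e^{\psi(1+\rho)-\psi(\rho)}-1}{q_j}\Big)\ \ \text{(type B)},\qquad e^{\psi(\rho)}\cosh^{q_j}(\rho/q_j)\ \ \text{(type G)}.$$

Since $\sum_j1/q_j=\mathcal O(1)$, there is a constant $C_2$ with

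$$\mathbb Ee^{\rho S_{m'}(v)}\le C_2e^{v\psi(\rho)}.\tag{30}$$

Take $\rho=1$ and use $\beta(v)\ge k_0$. The probability that a false message ever reaches the stopping threshold is at most $nMC_2e^{\Delta-k_0}=\mathcal O(n^{-4})$.

If $s=0$ or $K=\infty$, then $M\le K'$ and there are no classmates. Otherwise the definition of $\beta$ gives

$$s(\beta(v)-L)-v\psi(s)\ge B-\log K+sb=k_0-\log K.$$

Markov's inequality, the bound $(\sum_i z_i)^s\le\sum_i z_i^s$ and (30) then give, for each $v$,

$$\Pr\Big\{\sum_{m'\text{ a classmate of }m}e^{S_{m'}(v)}>\tfrac12e^{\beta(v)-\Delta-L}\Big\}\le2C_2\frac M{K'}Ke^{\Delta-k_0}=\mathcal O(n^{-4}).$$

By (6), (24) and (25), the true score reaches the threshold by frame $w_+$ with probability at least $1-1/n$. So with probability $1-\mathcal O(1/n)$, the Rx stops at $\nu$, selects $m$ and passes (29). The input is then exactly that of Definition 1.

**Detection.** If $\nu>w_-$, the second line of (24) applies at $v=\nu-1$ with $y=\Delta$. If $\nu=w_-$, use (25) instead. Outside the event in (6), both cases give

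$$\nu-w-h(\Xi(\nu))\le-\frac\Delta{\bar D}+1+\frac1D\max_{v=1,\dots,w_+}|\Xi(v)-\Xi(v-1)|.$$

The maximum has mean $\mathcal O(\log n)$. By (26), $\mathbb E\nu\le w-\Delta/(2\bar D)+\mathcal O(\log n)$. For large $\kappa$, Lemma 2 shows that the variational distance is at most $\epsilon_{\rm det}$, including the $\mathcal O(1/n)$ contribution of the other runs. Together with (14), this proves (15). ∎

### 4) Proof of (16)

The upper bound follows from (14). For the lower bound, use the same scheme with the fixed stopping frame $\nu=\lfloor w-\Delta\rfloor$. Take $K-1$ classes (singletons if $K=\infty$) and $M=\lfloor\exp(\min\{A,B\}-3\gamma)\rfloor$, the case $M\le1$ again being trivial. There are at most $K$ transcripts, and the error analysis is unchanged.

By (6), $S_m(\nu)\ge A-2\gamma$ with probability at least $1-1/n$. By (30) with $\rho=1$, a false score reaches this level with probability $\mathcal O(e^{-\gamma})$. By (30) with $\rho=s$, the sum over the classmates of $m$ exceeds $\frac12e^{A-2\gamma-L}$ with probability at most $e^{-\gamma+\mathcal O(\Delta)}$. The input is thus that of Definition 1 with probability $1-\mathcal O(1/n)$, and Lemma 2 gives (1) for large $\kappa$. ∎

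## Appendix D: Proof of Theorem 3

In this appendix $n_1=\lfloor\vartheta n\rfloor$ for a fixed $\vartheta\in(0,1)$.

**Achievability.** Let $\vartheta<1-\lambda/E_{\rm B}$ and $0<\epsilon'<\epsilon_{\rm det}$. In the first $n_1$ uses, apply Theorem 1 with $K=\infty$, detection level $\epsilon'$ and error probability $n_1^{-1/2}$. The Rx returns its tentative decision $m_1$.

In the remaining uses, send $m$ again with the code of Theorem 2, modified as follows. At each use, both terminals can compute the symbol that this code would send for $m_1$. The Tx adds that symbol to its input modulo two, and the Rx adds it to its output. The code still sees a BSC with crossover probability $p$, so its error probability is $e^{-(1-\vartheta)nE_{\rm B}+o(n)}\le\epsilon_{\rm dec}$.

When $m_1=m$, the Tx is silent throughout this second stage. Hence the variational distance is at most $\epsilon'+n_1^{-1/2}\le\epsilon_{\rm det}$. Letting $\epsilon'\uparrow\epsilon_{\rm det}$ and $\vartheta\uparrow1-\lambda/E_{\rm B}$ gives the lower bound in (19).

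**Converse.** Let $\vartheta>1-\lambda/E_{\rm B}$, $0<\eta<1$ and $v=(1+\eta)\omega\sqrt{n_1}$. Suppose that $\log M\ge(1+2\eta)Dv$ for infinitely many $n$.

Apply Lemma 1 at block length $n_1$ with $z=(1+\eta)\mu/2$. If the cost of the first $n_1$ uses exceeded $v$ with probability tending to one, the variational distance would be at least $2\Phi((1+\eta)\mu/2)-1-o(1)>\epsilon_{\rm det}$. So this cost is at most $v$ with probability at least $2p_0$, for some fixed $p_0>0$.

For $\mathbf y\in\{0,1\}^{n_1}$, let $\mathcal L(\mathbf y)$ be the set of messages whose input along $\mathbf y$ has cost at most $v$ and score at most $(1+\eta)Dv$. By (5) and (6), $\Pr\{m\in\mathcal L(\mathbf Y)\}\ge p_0$. Let $\mathbb E_0$ average over $\mathcal C$ and $\mathbf y\sim P_{\mathbf 0}$. A change of measure gives

$$\mathbb E_0|\mathcal L(\mathbf y)|\ge p_0Me^{-(1+\eta)Dv}\to\infty.$$

Divide $\mathcal L(\mathbf y)$ into triples, leaving at most two messages over. For each triple, the rest of the scheme is a three-message feedback code. Its three conditional error probabilities therefore sum to at least $3P_e(3,n-n_1)$. Every message in $\mathcal L(\mathbf y)$ has score at least $-v\log\frac{1-p}p=-\mathcal O(\sqrt n)$. Hence, by Theorem 2,

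$$\epsilon_{\rm dec}\ge e^{-\mathcal O(\sqrt n)}\,\frac{\mathbb E_0|\mathcal L(\mathbf y)|-2}{M}\,P_e(3,n-n_1)\ge e^{-(1-\vartheta)nE_{\rm B}-o(n)}.$$

This contradicts $\lambda>(1-\vartheta)E_{\rm B}$. Letting $\eta\downarrow0$ and $\vartheta\downarrow1-\lambda/E_{\rm B}$ completes the proof. ∎
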